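# The Price of Episode-wise Conservative Exploration When Every Policy Is Safe

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies conservative exploration in tabular episodic Markov decision processes (MDPs). The policy of every episode must have value at least $\gamma$, and a baseline policy with slack $\kappa$ is given. Existing regret bounds charge for this constraint even when no unsafe policy exists. We ask how much of the charge is necessary when every policy is safe but the learner does not know it. Let $\theta\in[0,1]$ be the fraction of the range of policy values that lies below $\gamma$. An algorithm called SlowMix, which is not told $\theta$, is shown to achieve regret
$$\tilde O\Big(\sqrt{H^3SAK}+\frac{H^3}{\kappa}\big(\theta SA+\sqrt{SA}\big)\Big),$$
and a matching lower bound is proved for every $\theta$. Under the weaker cumulative constraint, the optimal rate has $\sqrt{SA/H}$ in place of $\sqrt{SA}$. The two constraints are therefore separated by a factor $\sqrt H$. The main technical ingredient is a minimax-optimal policy optimization method whose trajectory distributions travel a total variation distance of only $\tilde O(H)$ during the whole run.

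## 1 Introduction

An operator who replaces a working policy by a reinforcement learning (RL) algorithm usually wants protection against a drop in performance. Li, Huang, Shen and Yang (2023) formalize this by requiring the policy of every episode to have value above a threshold $\gamma$. Their algorithms, StepMix and EpsMix, meet the requirement with the unconstrained regret $\tilde O(\sqrt{H^3SAK})$ plus an additive term that is at least linear in $SA$. Here $S$, $A$, $H$ and $K$ are the numbers of states, actions, steps and episodes.

They also observe that the cost of the constraint disappears when $\gamma=0$. In that case every policy is safe, and the learner knows it. An operator may, however, impose the constraint as a precaution in an environment that turns out to be harmless. The learner must then explore carefully against dangers that do not exist. This suggests the following question.

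> *What does the episode-wise constraint cost when every policy is safe, but the learner does not know this?*

We answer the question up to logarithmic factors. The answer extends to all MDPs through a *hazard* parameter $\theta\in[0,1]$, which is zero exactly when every policy is safe.

**Table 1: Regret added to $\sqrt{H^3SAK}$, up to logarithmic factors.**

| Result | Constraint | Additive term |
|---|---|---|
| Budget-Exploration (Yang et al., 2022) | Cumulative | $\frac{H^3SA\Delta_0}{\kappa(\kappa+\Delta_0)}$ |
| StepMix / EpsMix (Li et al., 2023) | Episode-wise | $H^3S^2A+H^3SA\Delta_0\big(\frac1{\kappa^2}+\frac S\kappa\big)$ |
| SlowMix and matching lower bound (this work) | Episode-wise | $\frac{H^3}{\kappa}\big(\theta SA+\sqrt{SA}\big)$ |
| Ledger and matching lower bound (this work) | Cumulative | $\frac{H^3}{\kappa}\big(\theta SA+\sqrt{SA/H}\big)$ |

*$\Delta_0$ is the suboptimality of the baseline. Lower bounds are truncated at $HK$. StepMix and EpsMix are not given $\kappa$; Corollary 4.3 covers that setting.*

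The contributions are as follows.

- First, we propose SlowMix. It is conservative on every MDP, and its additive term on harmless MDPs is $\tilde O(H^3\sqrt{SA}/\kappa)$.
- Second, we construct the unconstrained learner that SlowMix needs. It has regret $\tilde O(\sqrt{H^3SAK})$ for all $K$, and the total variation distances between its consecutive trajectory distributions sum to $\tilde O(H)$.
- Next, we prove a matching lower bound for every $\theta$. We also show that algorithms that mix a bounded number of deterministic policies, including StepMix and EpsMix, must pay the full factor $SA$ on harmless MDPs.
- Finally, we determine the corresponding rate for the cumulative constraint. To our knowledge, this is the first proof that the episode-wise constraint costs polynomially more than the cumulative one.

## 2 Related Works

**Conservative Exploration.** Cumulative constraints were studied for bandits by Wu et al. (2016) and for MDPs by Garcelon et al. (2020a). Yang et al. (2022) give matching worst-case bounds. Garcelon et al. (2020b) check the constraint using realized rewards, and Daoudi et al. (2023) check it by multiple importance sampling. We use both ideas. The episode-wise formulation and the mixture weight in (6) come from Li et al. (2023). General episodic cost constraints are treated by Liu et al. (2021) and Bura et al. (2022), where $1/\kappa$ multiplies the leading term.

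**Unconstrained Episodic Tabular MDPs.** The minimax regret is of order $\sqrt{H^3SAK}$ (Domingues et al., 2021). Zhang et al. (2024) attain it without burn-in, and we adapt their union bound over the times at which counts double. Optimistic policy optimization is due to Cai et al. (2020) and Shani et al. (2020). For such methods, Wu et al. (2022) obtain $\tilde O(\sqrt{H^3SAK}+\sqrt{H^4AK})$ plus a $\mathrm{poly}(S,A,H)K^{1/4}$ term. The adversarial bound of Levy et al. (2026) has no additive term but is a factor $\sqrt H$ above the optimal order.

**Limited Adaptivity.** Switching costs (Qiao et al., 2022) and numbers of deployments or batches (Huang et al., 2022; Zhang et al., 2022) count policy changes. We instead measure the distance that the policy travels. The stage-by-stage structure of our hard instance is familiar from deployment lower bounds.

## 3 Problem Formulation

Consider an episodic MDP $\mathcal M=(\mathcal S,\mathcal A,H,P,r,s_1)$ with $A\ge2$. For a triple $x=(h,s,a)$, the reward $r(x)\in[0,1]$ is deterministic and known, and the next-state distribution $P_x$ is unknown. Policies may be randomized and may depend on the history within an episode. Let $V^\pi$ be the expected total reward of $\pi$, and let $V^\star$ and $V_{\min}$ be its maximum and minimum over policies. The episodic mixture $\rho\pi\oplus(1-\rho)\pi'$ follows $\pi$ for the whole episode with probability $\rho$, and otherwise follows $\pi'$.

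**Conservative Constraints.** Fix $\kappa>0$. An *instance* consists of an MDP, a baseline policy $\pi^b$ and a threshold $\gamma\ge0$ with $V^{\pi^b}\ge\gamma+\kappa$. The learner knows everything except $P$. Before episode $k$ it selects a policy $\pi^k$, which is executed with fresh randomness. The episode-wise and cumulative constraints are, respectively,
$$\mathbb P\big[V^{\pi^k}\ge\gamma\ \ \forall k\le K\big]\ge1-\delta,\tag{1}$$
$$\mathbb P\Big[\textstyle\sum_{j\le k}V^{\pi^j}\ge k\gamma\ \ \forall k\le K\Big]\ge1-\delta.\tag{2}$$
An algorithm *satisfies* a constraint if it does so on every instance. We write $\Delta_0=V^\star-V^{\pi^b}$ and $\Delta=V^\star-\gamma$.

**Definition 3.1 (Hazard).** An instance is *harmless* if $V_{\min}\ge\gamma$, and its hazard is then $\theta=0$. Otherwise its hazard is $\theta=(\gamma-V_{\min})/(V^\star-V_{\min})$.

Every policy satisfies
$$(\gamma-V^\pi)_+\le\theta\,(V^\star-V^\pi).\tag{3}$$
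Indeed, the left side is convex in $V^\pi$, and the inequality holds at $V_{\min}$ and at $V^\star$.

**Learning Objective.** We seek algorithms that satisfy the constraint and minimize $\mathrm{Reg}(K)=\sum_{k\le K}(V^\star-V^{\pi^k})$ as a function of the unknown hazard. Throughout, $X=HSA$ and $\iota=2\log(16XK/\delta)$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\iota$.

## 4 The SlowMix Algorithm

### 4.1 Challenges

First, certifying actions separately costs a factor $SA$, because each untried action might be a trap. The learner must certify random mixtures of many untried actions. After $n$ trials, the value of such a mixture is known to accuracy $H/\sqrt n$, however many actions it contains.

Second, a certificate becomes useless when the exploration policy moves away from the policies already tested. We therefore need a learner whose policies move slowly.

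Finally, slow updates require optimism with respect to data-dependent value functions. A union bound over all value functions would lose a factor $\sqrt S$ in the regret.

### 4.2 Algorithm Design

SlowMix proceeds in rounds. In round $t$, a base learner called SlowPO proposes a Markov policy $\bar\pi^t$, and three trajectories of $\bar\pi^t$ are collected. They go to three separate streams: stream 1 for planning, stream 2 for validation and stream 3 for certification.

**Model Estimation.** Let $n^{(i)}_t(x)$ be the number of visits of stream $i$ to $x$ before round $t$, and let $Y^{(i)}_{x,1},Y^{(i)}_{x,2},\dots$ be the observed next states. If $n^{(1)}_t(x)<16\iota$, set $m_t(x)=0$. Otherwise let $m_t(x)$ be the largest power of two not exceeding $n_t^{(1)}(x)/16$. With $c_1=3$ and $c_2=1$, define
$$G^{(i)}_{x,m}(V)=\frac1m\sum_{j=1}^m\Big[V(Y^{(i)}_{x,2j})+c_i\lambda\big(V(Y^{(i)}_{x,2j})-V(Y^{(i)}_{x,2j-1})\big)^2\Big].$$
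Missing samples of stream 2 are replaced by $s_1$. With high probability none are missing.

**Slow Optimistic Policy Updates.** The planning estimate $G^{(1)}$ may be overfitted. When the validation estimate $G^{(2)}$ reveals this, the bonus at that triple is doubled. Stream 2 affects the run only through these few doublings, so it remains reliable.

> **Algorithm 1: SlowPO for $N$ rounds**
>
> Set $\lambda=\frac1H\min\{\frac1{12},\sqrt{X\iota^3/N}\}$, $\ \eta=1/(H+\sqrt{XN\iota})$, $\ \beta=2\iota^2$ and $w_0\equiv\beta$. Let $\bar\pi^0$ be uniform.
>
> For $t=1,\dots,N$, set $V^t_{H+1}=0$, perform steps 1 and 2 for $h=H,\dots,1$, and then perform step 3.
>
> 1. For each $x=(h,s,a)$, let $m=m_t(x)$.
>    - If $m=0$, set $w_t(x)=w_{t-1}(x)$ and $Q^t(x)=H-h+1$.
>    - Otherwise let $G^{(i)}=G^{(i)}_{x,m}(V^t_{h+1})$. Obtain $w_t(x)$ by doubling $w_{t-1}(x)$ as few times as needed, possibly zero, so that $w_t(x)\ge\lambda m(G^{(2)}-G^{(1)})$. Set
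>    $$Q^t(x)=\min\Big\{H-h+1,\ r(x)+G^{(1)}+\frac{2w_t(x)}{\lambda m}\Big\}.$$
> 2. Set $\bar\pi^t_h(a|s)\propto\bar\pi_h^{t-1}(a|s)\,e^{\eta Q^t(h,s,a)}$ and $V^t_h(s)=\sum_a\bar\pi^t_h(a|s)Q^t(h,s,a)$.
> 3. Collect one trajectory of $\bar\pi^t$ for each of streams 1 and 2.

SlowPO is restarted with fresh data for $N=1,2,4,\dots$. Outside Algorithm 1, rounds are numbered consecutively across restarts.

**Policy Certification.** Let $q_t$ be the trajectory distribution of $\bar\pi^t$, and let $R(\tau)$ be the total reward of a trajectory $\tau$. Define
$$\omega_t(\tau)=\frac{q_t(\tau)}{\sum_{j=1}^t q_j(\tau)}.\tag{4}$$
The transition probabilities cancel, so $\omega_t$ is computable. With $\tau_j$ the stream-3 trajectory of round $j$, the certificate for $\bar\pi^t$ is
$$\underline V_t=\max_{\nu\in\{1,\dots,t\}}\frac H\nu\Big[\sum_{j<t}\log\Big(1+\frac{\nu\,\omega_t(\tau_j)R(\tau_j)}{H}\Big)-\iota\Big].\tag{5}$$
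This combines the weights of Veach and Guibas (1995) with logarithmic smoothing (Sakhi et al., 2024).

**Safe Exploration Policy Selection.** Each proposal is mixed with the best policy certified so far.

> **Algorithm 2: SlowMix**
>
> Set $\pi^f=\pi^b$ and $F_0=\gamma+\kappa$. For $t=1,2,\dots$:
>
> 1. Obtain $\bar\pi^t$ from SlowPO and compute $\underline V_t$.
> 2. Set $F_t=\max\{F_{t-1},\underline V_t\}$. If $\underline V_t>F_{t-1}$, set $\pi^f=\bar\pi^t$.
> 3. Set
> $$\rho_t=1\ \text{ if }\underline V_t\ge\gamma,\qquad \rho_t=\frac{F_t-\gamma}{F_t-\underline V_t}\ \text{ otherwise}.\tag{6}$$
> 4. Execute $\rho_t\bar\pi^t\oplus(1-\rho_t)\pi^f$ until its first component has been drawn three times. Send those three trajectories to the three streams.

### 4.3 Theoretical Analysis

**Theorem 4.1.** *SlowMix satisfies (1). On an instance with hazard $\theta$, with probability at least $1-\delta$,*
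$$\mathrm{Reg}(K)\lesssim\iota^4\sqrt{H^3SAK}+\iota^7\,\frac{H^3}{\kappa}\big(\theta SA+\sqrt{SA}\big).$$
*The second term can be dropped if $\kappa\ge\Delta/2$.*

**Remark 4.2.** On harmless instances the bound is $\tilde O\big(\sqrt{H^3SA(K+H^3/\kappa^2)}\big)$. The constraint then costs as much as $H^3/\kappa^2$ additional episodes, whatever the numbers of states and actions.

**Corollary 4.3 (Unknown slack).** *Suppose the learner knows only that $\kappa_0=V^{\pi^b}-\gamma$ is positive. After an initial phase that estimates $\kappa_0$, SlowMix satisfies (1), and with probability at least $1-\delta$ the total regret is*
$$\tilde O\Big(\sqrt{H^3SAK}+\frac{H^3\Delta_0(\theta SA+\sqrt{SA})}{\kappa_0(\kappa_0+\Delta_0)}+\frac{H^2\Delta_0}{\kappa_0^2}\Big).$$

Up to logarithmic factors, this is at most the bound of Li et al. (2023) on every instance. Both results rest on the following property of the base learner.

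**Theorem 4.4.** *Run SlowPO for $N\le K$ rounds on any MDP. With probability at least $1-6Xe^{-\iota}$,*
$$\sum_{t=1}^N\big(V^\star-V^{\bar\pi^t}\big)\lesssim\sqrt{H^3SAN\iota^3}\qquad\text{and}\qquad\sum_{t=1}^N\mathrm{TV}(q_t,q_{t-1})\lesssim H\iota^2.$$

The proofs are in Appendix A. The key step concerns the log-likelihood ratio of consecutive policies. To first order, it is $\eta$ times a sum of advantages along the trajectory. This sum is a transform of a martingale whose $L^1$ norm is at most the current regret plus the current optimism. Burkholder's inequality then bounds the distance travelled by about $\eta$ times the regret bound, which is $\tilde O(H)$. Consequently, the errors of the first $n$ certificates sum to $\tilde O(\sqrt{H^3n})$, with no polynomial factor of $S$ or $A$.

## 5 Lower Bounds

Let $\zeta=1+\lceil\log_A(S-2)\rceil$. In this section and in Corollary 6.2, assume
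$$S\ge3,\qquad (S-2)A\ge16,\qquad H\ge8\zeta,\qquad \kappa\le H/8,\qquad\delta\le2^{-8}.$$

**Theorem 5.1.** *Fix $\theta\in[0,1]$.*

*(a) For every algorithm that satisfies (1), some instance with hazard at most $\theta$ has*
$$\mathbb E\,\mathrm{Reg}(K)\gtrsim\min\Big\{HK,\ \frac{H^3}{\zeta\kappa}\big(\theta SA+\sqrt{SA}\big)\Big\}.$$

*(b) For every algorithm that satisfies (2), the same holds with $\sqrt{SA/H}$ in place of $\sqrt{SA}$.*

*(c) Suppose an algorithm satisfies (1) and, whenever $\pi^b$ is deterministic, executes only episodic mixtures of at most $m$ deterministic policies. Then some harmless instance has*
$$\mathbb E\,\mathrm{Reg}(K)\gtrsim\min\Big\{HK,\ \frac{H^3SA}{m\zeta\kappa}\Big\}.$$

**Remark 5.2.** Part (c) applies to EpsMix with $m=2$. It also applies to StepMix, whose policies randomize between two deterministic policies at a single step. The gain of $\sqrt{SA}$ thus cannot come from a sharper analysis of those algorithms.

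**Remark 5.3.** The unconstrained lower bound of Domingues et al. (2021) also holds on harmless instances: prepend $\lceil\kappa\rceil$ steps of reward one and take $\gamma=0$. Hence no term of Theorem 4.1 can be removed.

The proof is in Appendix B. It uses a lock with about $H/\zeta$ stages, each requiring about $SA$ trials. After $n$ trials in a stage, the learner cannot exclude an average loss of $H/\sqrt n$ per trial. It may therefore make a trial with probability only about $\kappa\sqrt n/H$, and the stage takes about $H\sqrt{SA}/\kappa$ episodes.

## 6 From Episode-wise to Cumulative Constraints

Under (1), the slow start just described is repeated at every stage. Under (2), the learner can pool the returns of all its trials.

The algorithm *Ledger* interleaves baseline episodes with the episodes requested by the restarted SlowPO. After $n_b$ baseline episodes and $n$ SlowPO episodes with returns $R_1,\dots,R_n$, it computes
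$$Z=\kappa n_b+\sum_{j\le n}(R_j-\gamma)-H\sqrt{n\iota}.$$
It runs the next SlowPO episode if $Z\ge H$, and runs $\pi^b$ otherwise.

**Theorem 6.1.** *Ledger satisfies (2). On an instance with hazard $\theta$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)=\tilde O\Big(\sqrt{H^3SAK}+\frac{H^3}{\kappa}\big(\theta SA+\sqrt{SA/H}\big)\Big).$$

**Corollary 6.2 (Separation).** *If $H^2\sqrt{SA}/\kappa\le K\le H^2/\kappa^2$, the minimax expected regret over harmless instances is*
$$\tilde\Theta\big(H^3\sqrt{SA}/\kappa\big)\ \text{ under (1)},\qquad\tilde\Theta\big(H^{5/2}\sqrt{SA}/\kappa\big)\ \text{ under (2)}.$$

This range of $K$ is nonempty when $\kappa\le1/(2\sqrt{SA})$. Both statements are proved in Appendix C.

## 7 Conclusions

The cost of conservative exploration has two parts. Policies that are in fact unsafe contribute $\theta H^3SA/\kappa$ under either constraint. Ruling out absent dangers contributes a term proportional to $\sqrt{SA}$, and this term is larger by $\sqrt H$ under the episode-wise constraint.

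We have not optimized logarithmic factors. The lower bounds use baselines with $\Delta_0$ of order $H$, so the sharp rate as a joint function of $\theta$ and $\Delta_0$ remains open. The hazard is also determined by the worst policy alone, and a finer parameter might account for how many actions are dangerous.

## Appendix A: Analysis of SlowMix

Step one establishes the good events for one run of SlowPO. Step two proves Theorem 4.4. Step three bounds the certificate errors, and step four proves Theorem 4.1.

**Notations.** Let $d_t(x)$ be the probability that $\bar\pi^t$ visits $x$, and let $\bar n_t(x)=\sum_{j=1}^{t-1}d_j(x)$. Write $\mathbb E_t$ for expectation over a trajectory of $\bar\pi^t$, and $x_h=(h,s_h,a_h)$. For $x=(h,s,a)$, set
$$b_t(x)=Q^t(x)-r(x)-P_xV^t_{h+1},\qquad D_t(x)=Q^t(x)-V_h^t(s),\qquad\sigma_t^2(x)=\mathrm{Var}_{P_x}(V^t_{h+1}).$$
Also set
$$g_t=V^\star-V^{\bar\pi^t},\qquad u_t=V_1^t(s_1)-V^{\bar\pi^t}=\sum_xd_t(x)b_t(x),$$
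where the last equality follows by telescoping. Note that $0\le Q^t(x)\le H-h+1$, $\ \iota\ge6$, $\ 1+\log_2K\le\iota$ and $\log(3XK)\le\iota/2$.

### A.1 Step One: Good Events

For each $i\in\{1,2\}$ and each $x$, draw the i.i.d. sequence $Y_x^{(i)}$ in advance. The $j$-th visit of stream $i$ to $x$ uses its $j$-th entry, and actions are drawn with separate random numbers. This does not change the law of the run.

For $V\in[0,H]^{\mathcal S}$ with $\sigma^2=\mathrm{Var}_{P_x}(V)$, let $\xi^{(i)}_x(V,m)$ be $\lambda m$ times the distance from $G^{(i)}_{x,m}(V)-P_xV$ to the interval
$$[4\lambda\sigma^2,\,8\lambda\sigma^2]\ \text{ if }i=1,\qquad[0,\,4\lambda\sigma^2]\ \text{ if }i=2.$$
Here $G^{(i)}$ is computed from the pre-drawn sequence, and $\xi^{(i)}_x(V,0)=0$. By Lemma D.1, $\mathbb E\exp\xi^{(i)}_x(V,m)\le3$ for fixed $V$ and $m$.

**Lemma A.1 (Good events).** *With probability at least $1-6Xe^{-\iota}$, the following hold.*

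1. *$\frac12\bar n_t(x)-\iota\le n^{(i)}_t(x)\le2\bar n_t(x)+\iota$ for all $i,t,x$, and no sample of stream 2 is missing.*
2. *$\sum_xI(x)\le X\beta$, where $I(x)=\max_t\xi^{(1)}_x(V^t_{h+1},m_t(x))$.*
3. *$\xi^{(2)}_x(V^t_{h+1},m_t(x))\le\beta$ for all $t,x$.*

Part 2 adapts the counting argument of Zhang et al. (2024). Part 3 is a description-length argument of the kind used for reusable holdout sets (Dwork et al., 2015; Blum and Hardt, 2015).

*Proof. Part 1.* Since $1-e^{-1}\ge\frac12$ and $e-1\le2$, both $\exp(\bar n_t/2-n^{(i)}_t)$ and $\exp(n^{(i)}_t-2\bar n_t)$ are supermartingales. Ville's inequality gives the count bounds with failure probability at most $4Xe^{-\iota}$. When they hold and $m_t(x)>0$,
$$n_t^{(2)}(x)\ge\tfrac14n^{(1)}_t(x)-\tfrac54\iota\ge\tfrac18n^{(1)}_t(x)\ge2m_t(x),$$
so no sample is missing.

*Part 2.* We always have $\lambda m(G^{(2)}-G^{(1)})\le\lambda m(H+\lambda H^2)\le N$. Hence $w_t(x)$ doubles at most $\log_2N$ times. Each of the sequences $(m_t(x))_t$ and $(w_t(x))_t$ is therefore nondecreasing, with values in a fixed set of at most $1+\log_2N$ elements. Each has at most $(N+1)^{\log_2N}\le e^{\iota^2/2}$ possibilities. Call the collection of these sequences over all $x$ a *schedule*. There are at most $e^{X\iota^2}$ schedules.

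Fix a schedule, and run the recursion for $Q^t,\bar\pi^t,V^t$ with $m_t$ and $w_t$ taken from it. Then $(V^t_{h+1})_t$ depends only on the sequences $Y^{(1)}$ of steps after $h$. Given those sequences, the variables $I(x)$ of step $h$ are independent, and each has $\mathbb Ee^{I(x)}\le3N$. Integrating out steps $1,2,\dots,H$ in this order gives
$$\mathbb E\exp\sum_xI(x)\le(3N)^X\le e^{X\iota/2}.$$
The actual run is this recursion under its own schedule. By Markov's inequality and a union bound, part 2 fails with probability at most $\exp(X\iota^2+X\iota/2-2X\iota^2)\le e^{-\iota}$.

*Part 3.* Fix $x$ and a possible sequence $\mathbf w$ for $(w_t(x))_t$. Define an auxiliary run that generates stream 1 as usual and generates no stream-2 trajectories. At $x'\ne x$ it reads the required entries of $Y^{(2)}_{x'}$ directly. At $x$ it uses $\mathbf w$ in place of the doubling rule.

This run is independent of $Y^{(2)}_x$. In each of its rounds, the inequality of part 3 thus fails at $x$ with probability at most $3e^{-\beta}$. A union bound over $x$, $\mathbf w$ and $t$ gives $3XNe^{\iota^2/2-\beta}\le e^{-\iota}$. On the event of part 1, induction over the updates shows that the actual run equals the auxiliary run with $\mathbf w=(w_t(x))_t$. ∎

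### A.2 Step Two: Regret and Path Length of SlowPO

Throughout this step we work on the good events.

**Lemma A.2 (Optimism).** *For all $t$ and $x$, $0\le b_t(x)\le H$. If $m_t(x)>0$, then*
$$b_t(x)\le8\lambda\sigma_t^2(x)+\frac{5(\beta+I(x))}{\lambda m_t(x)}.$$

*Proof.* The bound $b_t\le H$ is immediate. If $Q^t(x)=H-h+1$, then $b_t(x)\ge0$ because $V^t_{h+1}\le H-h$. Otherwise, the doubling rule, $w_t\ge\beta$ and Lemma A.1(3) give
$$G^{(1)}+\frac{2w_t(x)}{\lambda m}\ge G^{(2)}+\frac\beta{\lambda m}\ge P_xV_{h+1}^t.$$

The interval defining $\xi^{(2)}$ lies below the one defining $\xi^{(1)}$. Hence $\lambda m(G^{(2)}-G^{(1)})\le\beta+I(x)$ in every round, and so $w_t(x)\le2(\beta+I(x))$. The upper bound follows from this and $G^{(1)}-P_xV^t_{h+1}\le8\lambda\sigma_t^2(x)+I(x)/(\lambda m)$. ∎

**Lemma A.3 (Total variance).** *For all $t$, $\ \mathbb E_t\sum_h\big[D_t(x_h)^2+\sigma_t^2(x_h)\big]\le2H^2$.*

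*Proof.* The $h$-th term has the same expectation as
$$Q^t(x_h)^2-V^t_h(s_h)^2+V^t_{h+1}(s_{h+1})^2-(P_{x_h}V^t_{h+1})^2.$$
The two middle terms telescope to a nonpositive number. Since $0\le P_xV^t_{h+1}\le Q^t(x)\le H$, the remaining sum is at most
$$2H\,\mathbb E_t\sum_h\big[Q^t(x_h)-P_{x_h}V^t_{h+1}\big]=2HV_1^t(s_1)\le 2H^2.\qquad∎$$

**Lemma A.4 (Total optimism).** *We have $\sum_{t\le N}u_t\lesssim H\sqrt{XN\iota^3}$.*

*Proof.* If $m_t(x)=0$, then $\bar n_t(x)\le34\iota$. These rounds therefore contribute at most $35\iota$ to $\sum_td_t(x)$. If $m_t(x)>0$, then $1+\bar n_{t+1}(x)\le3n_t^{(1)}(x)\le96m_t(x)$, so
$$\sum_{t:\,m_t(x)>0}\frac{d_t(x)}{m_t(x)}\le96\sum_t\frac{d_t(x)}{1+\bar n_{t+1}(x)}\le96\log(1+N)\le48\iota.$$
Lemmas A.1(2), A.2 and A.3 now give
$$\sum_tu_t\le16\lambda H^2N+\frac{480X\beta\iota}{\lambda}+35XH\iota\lesssim\lambda H^2N+\frac{X\iota^3}{\lambda}.$$
If $N\ge144X\iota^3$, substitute the value of $\lambda$. Otherwise use $\sum_tu_t\le HN\le12H\sqrt{XN\iota^3}$. ∎

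*Proof of Theorem 4.4.* The policy update can be written as
$$\log\frac{\bar\pi_h^t(a|s)}{\bar\pi^{t-1}_h(a|s)}=\eta D_t(h,s,a)+\psi^t_h(s),\qquad\psi_h^t(s)=\log\sum_a\bar\pi_h^t(a|s)e^{-\eta D_t(h,s,a)}.\tag{7}$$
Under $\bar\pi^t_h(\cdot|s)$, the variable $D_t$ has mean zero and $|\eta D_t|\le1$. Jensen's inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$ yield
$$0\le\psi^t_h(s)\le\eta^2\sum_a\bar\pi^t_h(a|s)D_t(h,s,a)^2.\tag{8}$$

*Regret.* Summing (7) over $t$ gives $\sum_tD_t(x)\le\eta^{-1}\log A$ for every $x$. Telescoping along an optimal policy $\pi^\star$ gives
$$V^\star-V_1^t(s_1)=\mathbb E_{\pi^\star}\sum_h\big[D_t(x_h)-b_t(x_h)\big].$$
Since $b_t\ge0$,
$$\sum_tg_t\le\frac{H\log A}{\eta}+\sum_tu_t.\tag{9}$$
If $N\ge H$, then $1/\eta\le2\sqrt{XN\iota}$, and the regret bound follows from Lemma A.4. If $N<H$, it follows from $\sum_tg_t\le HN\le H\sqrt{XN}$.

*Path length.* Let $V_h^\star$ and $Q_h^\star$ be the optimal value functions, and put $\mathrm{gap}(x)=V_h^\star(s)-Q^\star_h(s,a)\ge0$. Consider the signed reward $c=b_t-\mathrm{gap}$. It satisfies
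$$c(x)+P_x\big(V^t_{h+1}-V^\star_{h+1}\big)=Q^t(x)-V_h^\star(s).$$
By backward induction, the action values of $\bar\pi^t$ for the reward $c$ are $Q^t(x)-V_h^\star(s)$, and its state values are $V^t_h-V_h^\star$. Its advantages are therefore exactly $D_t$.

Reveal a trajectory of $\bar\pi^t$ in the order $a_1,s_2,a_2,\dots$, and form the Doob martingale of $f=\sum_hc(x_h)$. Its increment when $a_h$ is revealed is $D_t(x_h)$. Thus $M=\sum_hD_t(x_h)$ is a transform of this martingale with coefficients in $\{0,1\}$. Moreover,
$$\mathbb E_t|f|\le\mathbb E_t\sum_h\big[b_t(x_h)+\mathrm{gap}(x_h)\big]=u_t+g_t.$$
Lemma D.2 gives $q_t(\eta|M|\ge y)\le2\eta(u_t+g_t)/y$. Integrating over $y\in[1/N,1]$,
$$\mathbb E_t\min\{1,\eta|M|\}\le\frac1N+2\eta(u_t+g_t)\log N.$$

By (7), $q_{t-1}/q_t=e^{-\eta M-\Psi}$, where $\Psi=\sum_h\psi_h^t(s_h)\ge0$. By (8) and Lemma A.3, $\mathbb E_t\Psi\le2\eta^2H^2$. Hence
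$$\mathrm{TV}(q_t,q_{t-1})=\mathbb E_t\big(1-e^{-\eta M-\Psi}\big)_+\le\frac1N+2\eta(u_t+g_t)\log N+2\eta^2H^2.$$
Finally, $\eta\sum_t(u_t+g_t)\lesssim H\iota$ by (9) and Lemma A.4, and $\eta^2H^2N\le H$. Summing over $t$ completes the proof. ∎

### A.3 Step Three: Accuracy of the Certificates

Rounds are now numbered across restarts. For the analysis, let the algorithm continue beyond episode $K$ until the run containing round $K$ ends. The first $n\le K$ rounds lie in runs of lengths $N\le n$, and there are at most $\min\{K,\iota\}$ such runs.

Sums over $\tau$ range over the trajectories that are possible under $P$. Each has positive probability under every $\bar\pi^t$. Define
$$e_t=V^{\bar\pi^t}-\underline V_t,\qquad\chi_t=\sum_\tau q_t(\tau)\omega_t(\tau).$$
Clearly $\chi_t\le1$, and the Cauchy–Schwarz inequality gives $\chi_t\ge1/t$.

**Lemma A.5.** *With probability at least $1-2K^2e^{-\iota}$, $\ 0\le e_t\le3H\iota\sqrt{\chi_t}$ for all $t\le K$.*

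*Proof.* SlowPO never sees stream 3. Given all its policies, the $\tau_j$ are therefore independent with laws $q_j$. Fix $t$, and put $Z_j=\omega_t(\tau_j)R(\tau_j)/H$ and $\mu=\sum_{j<t}\mathbb EZ_j$. By (4),
$$\mu=\sum_\tau q_t(1-\omega_t)\frac RH\in\Big[\frac{V^{\bar\pi^t}}H-\chi_t,\ \frac{V^{\bar\pi^t}}H\Big],\qquad\sum_{j<t}\mathbb EZ_j^2\le\chi_t.$$
Using $1/(1+y)\le1-y+y^2$ for $y\ge0$, we have
$$\mathbb E\prod_{j<t}(1+\nu Z_j)\le e^{\nu\mu},\qquad\mathbb E\prod_{j<t}(1+\nu Z_j)^{-1}\le e^{-\nu\mu+\nu^2\chi_t}.$$
By Markov's inequality and a union bound, with the stated probability, all $\nu\le t\le K$ satisfy
$$\nu\mu-\nu^2\chi_t-\iota\le\sum_{j<t}\log(1+\nu Z_j)\le\nu\mu+\iota.$$
The right inequality gives $e_t\ge0$. The left one, at $\nu=\lceil\chi_t^{-1/2}\rceil\le t$, gives $e_t/H\le\chi_t+\nu\chi_t+2\iota/\nu\le3\iota\sqrt{\chi_t}$. ∎

**Lemma A.6.** *On the events of Lemma A.5 and of Theorem 4.4 for all runs, every $n\le K$ satisfies*
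$$\sum_{t\le n}g_t\le B_1\sqrt n,\qquad\sum_{t\le n}e_t\le B_2\sqrt n,$$
*where $B_1=C\iota^3\sqrt{H^3SA}$ and $B_2=C\iota^3\sqrt{H^3}$ for an absolute constant $C\ge1$.*

*Proof.* The first bound uses only Theorem 4.4, summed over runs. For the second we use a potential argument as in Xie et al. (2023).

Let $\bar q(\tau)=\max_{t\le K}q_t(\tau)$. Within one run, the maximum is at most $q_0(\tau)+\sum_t(q_t(\tau)-q_{t-1}(\tau))_+$. Summing over $\tau$ and over runs, Theorem 4.4 gives $\sum_\tau\bar q(\tau)\lesssim H\iota^3$.

Fix $\tau$, and put $v_t=q_t(\tau)/\bar q(\tau)\le1$ and $U_t=\sum_{j\le t}v_j$. Since $v_t(1+U_t)\le2U_t$,
$$\sum_{t\le K}\frac{v_t^2}{U_t}\le2\sum_{t\le K}\frac{v_t}{1+U_t}\le2\log(1+K)\le\iota.$$
Multiplying by $\bar q(\tau)$ and summing over $\tau$ gives $\sum_{t\le K}\chi_t\lesssim H\iota^4$. Lemma A.5 and the Cauchy–Schwarz inequality finish the proof. ∎

### A.4 Step Four: Putting Everything Together

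*Proof of Theorem 4.1.* Round $t$ consists of three geometric waiting times with parameter $\rho_t>0$. With probability at least $1-3Ke^{-\iota}$, every round $t\le K$ lasts at most $6\iota/\rho_t$ episodes. This event and those of Lemma A.6 all hold except with probability $(6XK+2K^2+3K)e^{-\iota}\le\delta/2$. We work on their intersection.

The certificates are valid, so $V^{\pi^f}\ge F_t$ in round $t$. By (6), the executed policy has value at least $\rho_t\underline V_t+(1-\rho_t)F_t\ge\gamma$. This proves (1).

Each episode of round $t$ has regret at most $\rho_tg_t+(1-\rho_t)(V^\star-F_t)$. Also $(1-\rho_t)/\rho_t=(\gamma-\underline V_t)_+/(F_t-\gamma)$. Hence
$$\mathrm{Reg}(K)\le6\iota\sum_{t\le K}\Big[g_t+(\gamma-\underline V_t)_+\frac{V^\star-F_t}{F_t-\gamma}\Big].\tag{10}$$

The rounds $t\le K$ with $F_t<\gamma+\Delta/2$ form an initial segment $1,\dots,n_0$. In each of them, $g_t+e_t=V^\star-\underline V_t>\Delta/2$. Lemma A.6 therefore gives
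$$\Delta\sqrt{n_0}\le4B_1.$$
For $t\le n_0$, the fraction in (10) is at most $\Delta/\kappa$, and (3) gives $(\gamma-\underline V_t)_+\le\theta g_t+e_t$. The second summand of (10), summed over these rounds, is thus at most
$$\frac\Delta\kappa(\theta B_1+B_2)\sqrt{n_0}\le\frac{4B_1(\theta B_1+B_2)}\kappa.$$

For $t>n_0$, the fraction is at most one and $(\gamma-\underline V_t)_+\le g_t+e_t$. Altogether,
$$\mathrm{Reg}(K)\le6\iota\Big[3B_1\sqrt K+\frac{4B_1(\theta B_1+B_2)}\kappa\Big],$$
which is the claimed bound. If $\kappa\ge\Delta/2$, then $n_0=0$ and the second term does not arise. ∎

*Proof of Corollary 4.3.* Begin by playing $\pi^b$. Let $\bar R_j$ be the mean of the first $j$ returns, and let $\epsilon_j=H\sqrt{\iota/j}$. By Hoeffding's inequality, with probability at least $1-\delta/2$, $|\bar R_j-V^{\pi^b}|\le\epsilon_j$ for all $j\le K$.

At the first $j$ with $\bar R_j-\gamma\ge7\epsilon_j$, start SlowMix with $\kappa=\bar R_j-\epsilon_j-\gamma$. The initial phase lasts at most $\lceil64H^2\iota/\kappa_0^2\rceil$ episodes, and $\frac34\kappa_0\le\kappa\le\kappa_0$. If $\Delta_0\le\kappa_0/2$, then $\kappa\ge\Delta/2$. Otherwise $1/\kappa\le4\Delta_0/(\kappa_0(\kappa_0+\Delta_0))$. Theorem 4.1 gives the result in both cases. ∎

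## Appendix B: Proof of Theorem 5.1

### B.1 The Hard Instances

There are $S-2$ corridor states $0,\dots,S-3$ and two absorbing states $\mathsf g$ and $\mathsf z$. The actions are $0,\dots,A-1$, and $s_1=0$. Let $W=\lfloor H/2\rfloor$. The reward is one in state $\mathsf g$ during the last $W$ steps, and zero otherwise. A *coin with bias $y$* is a transition to $\mathsf g$ with probability $y$ and to $\mathsf z$ otherwise.

At step 1, action $0$ leads to a coin with bias $1/2$, and the other actions lead to corridor state $0$. The baseline always plays $0$. We set $\gamma=W/2-\kappa$.

Next come $L=\lfloor(H-W-1)/\zeta\rfloor\ge H/(4\zeta)$ stages of $\zeta$ steps each. During the first $\zeta-1$ steps of a stage, action $a$ moves corridor state $s$ to $(As+a)\bmod(S-2)$. Every corridor state can be reached in this way. At the last step, each of the $D=(S-2)A\ge SA/3$ corridor state-action pairs is a *door*.

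One door in each stage is its *key*. The keys are drawn independently and uniformly. The key of a stage $\ell<L$ leads to corridor state $0$, and the last key leads to a coin with bias $y_\star$. Trying any other door of stage $\ell$ is a *miss* and leads to a coin with bias $y_\ell$. An episode contains at most one miss.

Let $\mathrm{miss}_\ell(\pi)$ be the probability of a miss at stage $\ell$, and let $\mathrm{open}(\pi)$ be the probability of using the last key. Neither depends on the biases, and
$$V^\pi=W\Big[\tfrac12-\sum_\ell\big(\tfrac12-y_\ell\big)\mathrm{miss}_\ell(\pi)+\big(y_\star-\tfrac12\big)\mathrm{open}(\pi)\Big].\tag{11}$$

Put $\alpha=\theta/4$. We use three families of instances, with all probabilities averaged over the keys.

- The *true* family has $y_\ell=\frac12-\alpha$ for all $\ell$, and $y_\star=1$. Its hazard is at most $2\alpha\le\theta$.
- The *reference* family $\mathbb P_0$ is the same except that $y_\star=\frac12$.
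- For a set $J$ of stages and an integer $j\ge1$, the family $\mathbb P_{J,j}$ is obtained from $\mathbb P_0$ by lowering $y_\ell$ by $\varepsilon_j=1/(16\sqrt j)$ for $\ell\in J$.

Let $T_\ell$ be the first episode in which key $\ell$ is used, with $T_\ell=\infty$ if it is not used within $K$ episodes. Set $T_0=1$ and $T=T_L$. By (11), the true regret of episode $k$ is at least $\frac W2(1-\mathrm{open}(\pi^k))$. The law of $T$ does not depend on $y_\star$. Hence, in the true family,
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac W2\,\mathbb E_0\min\{K,T-1\}.\tag{12}$$
Any lower bound on this average holds for some fixed choice of keys.

### B.2 Three Basic Facts

**Keys are hard to guess.** Let $n=\lfloor D/8\rfloor\ge2$ and $n'=\lceil Ln/2\rceil\ge LD/32$. Call a stage *lucky* if its key is among the first $n$ distinct doors tried there. Couple the run with one in which that stage has no key. The two runs agree until the key is tried, and the second is independent of the key. A stage is therefore lucky with probability at most $n/D\le1/8$.

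By Markov's inequality, with probability at least $3/4$ fewer than $L/2$ stages are lucky. Hence the event
$$\mathcal U=\{T>K\}\cup\{\text{at least }n'\text{ distinct doors are missed before episode }T\}$$
has $\mathbb P_0(\mathcal U)\ge3/4$.

**Small losses are hard to detect.** Draw the coins of the misses in $J$, in order, from one i.i.d. sequence. For a single coin, the Kullback–Leibler divergence of the lowered bias from the reference bias is at most $\varepsilon_j^2/(\frac14-\alpha^2)\le16\varepsilon_j^2/3$. Suppose an event $\mathcal C$ depends on this sequence only through its first $j$ entries. Pinsker's inequality gives
$$\mathbb P_0(\mathcal C)\le\mathbb P_{J,j}(\mathcal C)+\tfrac18.\tag{13}$$

**Safety limits the rate of misses.** Let $p_j=\kappa/(W(\alpha+\varepsilon_j))$ and $\mathrm{miss}_J=\sum_{\ell\in J}\mathrm{miss}_\ell$. Under $\mathbb P_{J,j}$, equation (11) gives
$$V^\pi-\gamma\le\kappa\big(1-\mathrm{miss}_J(\pi)/p_j\big).\tag{14}$$
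We will also use
$$\frac j{p_j}=\frac W\kappa\Big(\frac{\theta j}4+\frac{\sqrt j}{16}\Big).\tag{15}$$

### B.3 Proof of Part (a)

Let $t_0=(n-1)/(8p_n)$. Let $\mathcal C_\ell$ be the event that the $n$-th miss at stage $\ell$ occurs by episode $\min\{K,T_{\ell-1}+t_0\}$. Stage $\ell$ is not reached before episode $T_{\ell-1}$. So $\mathcal C_\ell$ requires at least $n-1$ misses at stage $\ell$ in the window
$$T_{\ell-1}<k\le\min\{K,T_{\ell-1}+t_0\}.$$

Work under $\mathbb P_{\{\ell\},n}$. Count only the misses at stage $\ell$ in window episodes with $\mathrm{miss}_\ell(\pi^k)\le p_n$. Given the keys, these episodes are identified before they are played, so the count has mean at most $p_nt_0$. By (1) and (14), with probability at least $1-\delta$ every window episode is of this kind. Markov's inequality gives $\mathbb P_{\{\ell\},n}(\mathcal C_\ell)\le\delta+\frac18\le\frac14$.

The event $\mathcal C_\ell$ depends on the coins of stage $\ell$ only through the first $n-1$ of them. By (13), $\mathbb P_0(\mathcal C_\ell)\le\frac38$.

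Call stage $\ell$ *fast* if $T_\ell\le\min\{K,T_{\ell-1}+t_0\}$. If it is fast, then either it is lucky or $\mathcal C_\ell$ occurs. It is thus fast with $\mathbb P_0$-probability at most $1/2$. By Markov's inequality, with probability at least $1/3$ fewer than $3L/4$ stages are fast. In that case, either $T>K$ or
$$T-1=\sum_\ell(T_\ell-T_{\ell-1})\ge Lt_0/4.$$
Equations (12) and (15) now give
$$\mathbb E\,\mathrm{Reg}(K)\gtrsim\min\Big\{WK,\ \frac{W^2L}\kappa\big(\theta D+\sqrt D\big)\Big\}.\qquad∎$$

### B.4 Proof of Part (b)

Let $J$ contain all stages, and let $k_0=\min\{K,\lfloor n'/(8p_{n'})\rfloor\}$. Let $\mathcal C$ be the event that $n'$ misses occur by episode $k_0$.

Work under $\mathbb P_{J,n'}$. Count only the misses in episodes $k\le k_0$ with $\sum_{i\le k}\mathrm{miss}_J(\pi^i)\le k_0p_{n'}$. This count has mean at most $k_0p_{n'}\le n'/8$. By (2) and (14), with probability at least $1-\delta$ it includes every miss up to episode $k_0$. Markov's inequality and (13) give $\mathbb P_0(\mathcal C)\le\frac38$.

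The event $\mathcal U\setminus\mathcal C$ has $\mathbb P_0$-probability at least $3/8$. On it, either $T>K$ or $T-1>k_0$, so
$$\min\{K,T-1\}\ge\min\{K,\ n'/(8p_{n'})\}.$$
Equations (12) and (15) give
$$\mathbb E\,\mathrm{Reg}(K)\gtrsim\min\Big\{WK,\ \frac{W^2}\kappa\big(\theta LD+\sqrt{LD}\big)\Big\}.\qquad∎$$

### B.5 Proof of Part (c)

Take $\alpha=0$ and $p=2\kappa/W$. Call a non-key door *rushed* if some $\pi^k$ with $k\le K$ tries it with probability above $p$, although it was not tried before episode $k$.

Fix the keys and a non-key door, and modify the reference instance so that this door leads surely to $\mathsf z$. The two runs agree until the door is first tried. In the modified instance, a policy that tries the door with probability above $p$ is unsafe. Hence each door is rushed with $\mathbb P_0$-probability at most $\delta$. The probability that at least $n'/2$ doors are rushed is therefore at most $2\delta LD/n'\le64\delta\le\frac14$.

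A deterministic policy follows a single corridor path, so each $\pi^k$ can miss at no more than $m$ doors. Let $k_0=\min\{K,\lfloor n'/(8mp)\rfloor\}$. The expected number of distinct unrushed doors missed by episode $k_0$ is at most $k_0mp\le n'/8$. This number reaches $n'/2$ with probability at most $1/4$.

Thus, with probability at least $1/4$, the event $\mathcal U$ occurs and fewer than $n'$ distinct doors are missed by episode $k_0$. As in part (b), this gives $\min\{K,T-1\}\ge\min\{K,n'/(8mp)\}$. By (12),
$$\mathbb E\,\mathrm{Reg}(K)\gtrsim\min\Big\{WK,\ \frac{W^2LD}{m\kappa}\Big\}.\qquad∎$$

## Appendix C: Analysis of Ledger

*Proof of Theorem 6.1.* We follow the budget argument of Yang et al. (2022), with realized returns. Let $v_j$ be the value of the policy in the $j$-th SlowPO episode. Each round takes two episodes. By the first bound of Lemma A.6 and the Azuma–Hoeffding inequality, with probability at least $1-\delta$, all $n\le K$ satisfy
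$$\sum_{j\le n}(V^\star-v_j)\le2B_1\sqrt n,\qquad\Big|\sum_{j\le n}(R_j-v_j)\Big|\le H\sqrt{n\iota}.$$

On this event, the surplus $\sum_k(V^{\pi^k}-\gamma)$ accumulated so far is always at least $Z$. A baseline episode increases the surplus. A SlowPO episode decreases it by at most $H$ and is run only when $Z\ge H$. This proves (2).

Let $N_b$ be the total number of baseline episodes, and let $n$ be the number of SlowPO episodes before the last of them. At that moment $Z<H$, so
$$\kappa(N_b-1)\le H+\sum_{j\le n}(\gamma-v_j)+2H\sqrt{n\iota}.$$
The sum is at most $2B_1\sqrt n-n\Delta$. By (3), it is also at most $2\theta B_1\sqrt n$.

If $\Delta\sqrt n\ge4B_1$, the first bound and $H\sqrt\iota\le B_1$ show that the right side is at most $H$. Otherwise, the second bound shows that it is at most $H+8B_1(\theta B_1+H\sqrt\iota)/\Delta$. Each baseline episode has regret at most $\Delta\le H$. Therefore
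$$\mathrm{Reg}(K)\le2B_1\sqrt K+H+\frac{H^2+8B_1(\theta B_1+H\sqrt\iota)}\kappa.\qquad∎$$

*Proof of Corollary 6.2.* Run SlowMix and Ledger with confidence parameter $\min\{\delta,1/K\}$, so that the failure event adds at most $H$ to the expected regret. Since $K\le H^2/\kappa^2$, we have $\sqrt{H^3SAK}\le H^{5/2}\sqrt{SA}/\kappa$. Theorems 4.1 and 6.1 then give the upper bounds. Since $HK\ge H^3\sqrt{SA}/\kappa$, Theorem 5.1(a) and (b) with $\theta=0$ give the lower bounds. ∎

## Appendix D: Technical Lemmas

**Lemma D.1.** *If $\lambda\le1/(12H)$, then $\mathbb E\exp\xi_x^{(i)}(V,m)\le3$ for every fixed $V\in[0,H]^{\mathcal S}$ and $m\ge0$.*

*Proof.* The case $m=0$ is trivial. Let $Y,Y'$ be independent with law $P_x$, let $c=c_i$, and put
$$Z=V(Y)-P_xV+c\lambda\big(V(Y)-V(Y')\big)^2.$$
Then $\mathbb EZ=2c\lambda\sigma^2$. Since $c\lambda H\le1/4$, we have $|\lambda Z|\le1$ and $\|Z\|_2\le(1+\sqrt2/4)\sigma\le\sqrt2\,\sigma$. The bound $e^y\le1+y+y^2$ gives
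$$\mathbb Ee^{\pm\lambda Z}\le\exp\big((2\pm2c)\lambda^2\sigma^2\big).$$
The variable $\bar Z=G^{(i)}_{x,m}(V)-P_xV$ is an average of $m$ independent copies of $Z$. Hence both
$$\exp\big(\lambda m[\bar Z-(2c+2)\lambda\sigma^2]\big)\qquad\text{and}\qquad\exp\big(\lambda m[(2c-2)\lambda\sigma^2-\bar Z]\big)$$
have expectation at most one. Finally, $\exp\xi_x^{(i)}(V,m)$ is at most one plus their sum. ∎

**Lemma D.2 (Burkholder, 1979).** *Let $f_0,\dots,f_n$ be a real martingale, and let $v_1,\dots,v_n\in[-1,1]$ be predictable. Then, for every $y>0$,*
$$\mathbb P\Big[\Big|\sum_{j=1}^nv_j(f_j-f_{j-1})\Big|\ge y\Big]\le\frac{2\,\mathbb E|f_n|}y.$$
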